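\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \emph{(#2):}}

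\title{Complex-valued neural networks on data manifolds:\\ critical dimensions and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex-valued neural networks with a holomorphic activation function are not universal on any subset of $\CC^d$ with interior points. For shallow networks the same holds for every polyharmonic activation function. We determine what remains of these obstructions when the inputs lie on a generic closed manifold of real dimension $m$ in $\CC^d$, $d\ge2$. For every continuous activation function and every depth, we compute the \emph{critical dimension} up to which the networks are universal. It is one of $0$, $d-1$, $d$ and $\infty$. For $m<d$ we show that holomorphy does not even affect the approximation rate. For an \emph{open and dense} set of embeddings, deep networks with $W$ weights and an activation function such as $\tanh$, $\exp$ or $z^2$ approximate $C^s$ functions with error $O(W^{-s/m})$, which is optimal for continuous weight selection. The reason is that such an embedding can be inverted to accuracy $\eps$ with $\eps^{-o(1)}$ complex additions and multiplications, even if its image has complex tangents.
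\end{abstract}

\section{Introduction}

A complex-valued neural network is built from neurons $z\mapsto\sigma(b+w^Tz)$ with complex weights and an activation function $\sigma:\CC\to\CC$. Voigtlaender \cite{V} determined for which $\sigma$ these networks approximate all continuous functions on all compact subsets of $\CC^d$. For continuous $\sigma$, his Theorems 1.3 and 1.4 say the following. Networks with one hidden layer have this property exactly if $\sigma$ is not polyharmonic, that is, not a smooth solution of $\Delta^q\sigma=0$ for some $q$. Networks with a fixed number $L\ge2$ of hidden layers have it exactly if $\sigma$ is not holomorphic, not antiholomorphic, and not a polynomial in $z$ and $\bar z$.

This excludes the most obvious candidates, namely the holomorphic extensions of the usual real activation functions. These ``fully complex'' networks were advocated by Kim and Adal\i{} \cite{KA}, whose universality claims are refuted in \cite{V}. The refutation, however, uses sets with interior points, and data rarely fill such a set. In MRI fingerprinting \cite{VYL}, for example, a long complex signal is determined by a few real tissue parameters. It is remarked in \cite[Section 1.2]{V} that the obstruction disappears on the real cube $[0,1]^d\subset\CC^d$. Low dimension alone is not enough, though: on the circle $\{(e^{it},0)\}\subset\CC^2$, entire functions do not approximate $\bar z_1$.

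We therefore ask two questions. \emph{Which activation functions are universal on a typical data manifold of given dimension? And if a holomorphic activation function is universal there, is it also efficient?} We answer both. The main difficulty is that a manifold whose dimension is close to $d$ may have tangent spaces that contain complex lines, and no small perturbation removes these points. At each of them, every holomorphic network satisfies a Cauchy--Riemann equation along the manifold.

\subsection{Our results in a nutshell}

Throughout, $d\ge2$, and $M$ is a compact smooth manifold without boundary of dimension $m\ge1$. The data set is $F(M)$, where $F\in C^\infty(M;\CC^d)$. A set of such maps is \emph{residual} if it contains a countable intersection of sets that are open and dense in the $C^\infty$ topology.

We write $\NN^d_{\sigma,L}$ for the space of all functions $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\CC^d\to\CC$, where the $A_j$ are complex affine maps of arbitrary dimensions and $\sigma$ acts on each component. A space of functions is \emph{universal on} a compact set $K$ if its restrictions to $K$ are dense in $C(K)$.

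Define the \emph{critical dimension} $m^*=m^*(\sigma,L,d)$ by the first row of the following table that applies to $\sigma$. Here, polynomials are polynomials in $z$ and $\bar z$.
\begin{center}
\begin{tabular}{l|l|c|c}
activation function & example & $L=1$ & $L\ge2$\\ \hline
polynomial & $|z|^2$ & $0$ & $0$\\
holomorphic or antiholomorphic & $e^z$ & $d-1$ & $d-1$\\
harmonic plus polynomial & $\Re e^z$ & $d-1$ & $\infty$\\
polyharmonic & $\bar z\,e^z$ & $d$ & $\infty$\\
any other & $\max\{0,\Re z\}$ & $\infty$ & $\infty$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:class}
Let $\sigma:\CC\to\CC$ be continuous and $L\in\N$. The set of all $F\in C^\infty(M;\CC^d)$ for which $\NN^d_{\sigma,L}$ is universal on $F(M)$ is residual if $m\le m^*$, and it is not dense if $m>m^*$. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $m<d$ and $\sigma$ is not a polynomial, then this set contains an open dense set that does not depend on $\sigma$ or $L$.
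\item If $m^*<\infty$, then it contains no map whose real rank exceeds $d$ at some point.
\end{enumerate}
\end{theorem}

\begin{rem*}
The entries $\infty$ are the theorems of \cite{V}. For $m<d$, the criterion is the one known for real networks \cite{LLPS}: $\sigma$ must not be a polynomial.
\end{rem*}

Our second result shows that for $m<d$, holomorphic networks attain the rate that belongs to the intrinsic dimension of the data.

\begin{theorem}\label{thm:rate}
Let $m<d$. There is an open dense set $\UU\subset C^\infty(M;\CC^d)$ of embeddings with the following property. Let $F\in\UU$, $K=F(M)$ and $s\in\N$, and let $\sigma:\CC\to\CC$ be of class $C^2$ and not real-affine on some open disc. Then there is $C>0$ such that for all $W\in\N$ and all $f$ with $\|f\|_{C^s(K)}\le1$, some network $\Phi_f\in\bigcup_L\NN^d_{\sigma,L}$ with at most $W$ non-zero weights and biases satisfies
\[
\sup_{z\in K}|f(z)-\Phi_f(z)|\le C\,W^{-s/m}.
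\]
The architecture does not depend on $f$, and the weights depend continuously on $f$.
\end{theorem}

\begin{rem*}
The theorem applies to $z^2$, $\exp$, $\sin$ and $\tanh$, the last with arbitrary values at the poles. It is sharp in two ways. No approximation method with $W$ continuously chosen parameters has a better rate, by \cite[Theorem 4.2]{DHM} applied to bump functions in one chart. And for $m\ge d$, entire functions are not universal on any closed $m$-dimensional submanifold of $\CC^d$, because no such manifold is polynomially convex \cite[Section 2.3]{Stout}.
\end{rem*}

Both theorems rest on a result in complex analysis. We may assume $M\subset\R^N$. An \emph{$\eps$-decoder} for $F$ is a holomorphic polynomial map $R:\CC^d\to\CC^N$ with
\[
|R(F(x))-x|\le\eps\qquad\text{for all }x\in M.
\]
We say that $R$ is \emph{computed with $n$ operations} if its components are obtained from $z_1,\dots,z_d$ and complex constants by $n$ additions and multiplications. Conjugation is not allowed.

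\begin{theorem}\label{thm:decoder}
Let $m<d$. There is an open dense set $\UU\subset C^\infty(M;\CC^d)$ of embeddings such that for all $F\in\UU$, $\gamma>0$ and $\eps\in(0,1)$, there is an $\eps$-decoder for $F$ that is computed with at most $C(F,\gamma)\,\eps^{-\gamma}$ operations.
\end{theorem}

\begin{rem*}
Our constants come from compactness arguments, and we do not estimate them. We also do not know whether ``residual'' can be improved to ``open and dense'' in the case $m=m^*=d$ of Theorem~\ref{thm:class}.
\end{rem*}

\subsection{Related work}

\paragraph{Approximation by complex-valued networks}
Rates on full-dimensional cubes were obtained for the modReLU function in \cite{CLMPV}. Geuchen and Voigtlaender \cite{GV} proved the rate $W^{-s/(2d)}$ for all activation functions that are smooth and not polyharmonic on an open set. Deep narrow networks are treated in \cite{GJM}. All of these positive results exclude holomorphic activation functions.

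\paragraph{Real networks on manifolds}
For real ReLU networks, rates governed by the intrinsic dimension are well known \cite{SCC,CJLZ,SH}. The proofs use real coordinates and partitions of unity. A holomorphic network has direct access to neither.

\paragraph{Polynomial approximation on submanifolds of $\CC^d$}
A totally real submanifold is one without complex tangents. If its dimension is less than $d$, then holomorphic polynomials are dense on it after a small perturbation \cite{FR,F94,LW}. For $d<\lfloor3m/2\rfloor$, however, complex tangents cannot always be avoided. Gupta and Shafikov \cite{GS} showed that embeddings with dense polynomials are still $C^3$-dense if $d>m$ and $d\ge\lfloor5m/4\rfloor$. Arosio, Samuelsson Kalm and Wold \cite{ASW} reached $d=m+1$ for $m\le11$. For merely continuous embeddings, $d=m+1$ goes back to \cite{VZ}. These results produce a suitable embedding. The point of Theorem~\ref{thm:decoder} is that approximation persists under \emph{all} small perturbations, whatever the order of the complex tangents, and that its cost is subpolynomial.

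The case $m=d$ leads to approximation by polyanalytic polynomials. For $d=1$, which we do not treat, this is the subject of the theory of Nevanlinna domains \cite{CPF}.

\paragraph{Sources of the method}
The idea of studying a real submanifold through the two maps $z$ and $\bar z$ on its complexification is familiar from Moser and Webster \cite{MW}. Alternating chains, or bolts, are a classical tool for sums of two algebras; see \cite{MOF}. We extract monomials from the activation function as in \cite{LLPS,V}, and products as in \cite{GJM}.

\subsection{Structure of this article}

Section~\ref{sec:bolts} introduces bolts, and Section~\ref{sec:ideas} explains how they are used. The proofs are in Section~\ref{sec:proofs}. Its first three subsections prove Theorem~\ref{thm:decoder}, the fourth proves Theorem~\ref{thm:rate}, and the last two prove Theorem~\ref{thm:class}. Two routine lemmas are proved in the appendix.

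\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Polydiscs are open $\|\cdot\|$-balls centered at $0$. Polynomial \emph{maps} are always holomorphic. The space of polynomial maps into $\CC^d$ of degree at most $k$ is $\PP_k$; the domain will be clear from the context. The Taylor polynomial of $F$ at $0$ of order $k$ is $j^kF$. We let $\CC[z]$ denote the holomorphic polynomials on $\CC^d$, and $\CC[F]=\{q\circ F:q\in\CC[z]\}$. For $m<d$, a prime denotes the first $m$ components of a vector in $\CC^d$ or of a map into $\CC^d$. Measures are complex Radon measures. The constant $C$ may change from line to line.

\section{Chains and bolts}\label{sec:bolts}

For a holomorphic map $F$, put $F^*(y):=\overline{F(\bar y)}$. This map is holomorphic and agrees with $\overline F$ at real points.

\begin{definition}
Let $(F,G)$ be a pair of maps into $\CC^d$. A \emph{chain} of length $n$ consists of points $y_0,\dots,y_n$ and labels $H_1,\dots,H_n$ that alternate between $F$ and $G$. Its \emph{steps} are the vectors $y_j-y_{j-1}$, and its \emph{defects} are the vectors $H_j(y_j)-H_j(y_{j-1})$. A chain is a \emph{bolt} if all steps are non-zero and all defects vanish. A chain is \emph{reduced} if it is of one of two kinds:
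\begin{itemize}
\item a \emph{path}: $n=d$, and $y_0,\dots,y_d$ are distinct;
\item a \emph{cycle}: $2\le n\le d$, the points $y_0,\dots,y_{n-1}$ are distinct, and $y_n=y_0$.
\end{itemize}
\end{definition}

We will use the following facts.
\begin{enumerate}[label=(B\arabic*)]
\item Every bolt of length $d$ has a segment that is a reduced bolt. Indeed, if two points coincide, take a shortest segment with equal end points.
\item In a reduced chain, the edges labelled $F$ form a forest, and so do those labelled $G$. Hence the defects can be changed by prescribed vectors of norm at most $\eta$ by changing the values of $F$ and $G$ at the points by at most $d\eta$. In particular, for $k\ge d$, the vanishing of the defects imposes $nd$ independent linear conditions on $(F,G)\in\PP_k^2$.
\item Conjugating all points of a chain for $(F,F^*)$ and exchanging the labels conjugates all steps and defects.
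\item The map $F\mapsto(F,F^*)$ identifies $\PP_k$ with a real form of $\PP_k^2$. Hence the preimage of an algebraic set of complex codimension $c$ is a real algebraic set of real codimension at least $c$.
\end{enumerate}

\section{The main proof ideas}\label{sec:ideas}

\paragraph{Recognizing the real point:}
Suppose that $F$ is a polynomial map and $m<d$. Given $z=F(x)$, we want to recover the real point $x$ among the complex solutions $y$ of $F(y)=z$. Holomorphic functions of $z$ cannot test whether $y$ is real, but they can detect coincidences between values of $F$ and between values of $F^*$. Define the height of $y$ as the length of the longest bolt that starts at $y$ with the label $F^*$. Each step of a bolt has $m$ unknowns and $d$ equations, so the heights are bounded for generic $F$. If $y\ne x$, we can put $x$ in front of a bolt starting at $y$ and then conjugate. This gives a longer bolt starting at $x$. Thus \emph{the real point is the unique solution of greatest height}.

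\paragraph{Passing to smooth maps:}
We turn this rule into a holomorphic formula of accuracy $\eps$ and modulus at most $C\eps^{-\kappa}$. The exponent $\kappa$ does not depend on the degree of $F$. For smooth $F$ we can therefore apply the formula on small balls to Taylor polynomials of so high a degree that the remainder is harmless. A decoder of accuracy $\delta$ lets us glue the local formulas to one of accuracy $\delta^J$, for any fixed $J$. This improvement gives both the openness and the cost bound in Theorem~\ref{thm:decoder}.

\paragraph{The dimensions $m\ge d$:}
For $m=d$ we may use functions that are affine in $\bar z$. After a small perturbation, one such function $e$ vanishes on a piece of $F(M)$. After a second one, $e=g\,b^{-n}$ on that piece, where $g$ is the target function and $b$ is a peak polynomial. Then $e\,b^n$ approximates $g$. For $m>d$, the networks have too few independent Taylor coefficients, so they satisfy a common differential equation along $F(M)$.

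\section{Proofs}\label{sec:proofs}

\subsection{A qualitative starting point}

Let $\Sigma_F$ be the compact set of all $x\in M$ for which $dF(T_xM)$ does not span $\CC^d$ over $\CC$. If $m<d$, then $\Sigma_F=M$.

\begin{proposition}\label{prop:start}
Let $m\le d$. For a residual set of $F\in C^\infty(M;\CC^d)$, the algebra $\CC[F]$ is dense in $C(\Sigma_F)$.
\end{proposition}

\begin{proof}
By the Nash--Tognoli theorem \cite[Theorem 14.1.10]{BCR}, $M$ is diffeomorphic to a non-singular real algebraic set. So assume that $M\subset\R^N$ is such a set. Its Zariski closure $X\subset\CC^N$ has pure dimension $m$ and is regular at the points of $M$. For $F\in\PP_k$, put $Y_F:=X$ if $m<d$. If $m=d$, put
\[
Y_F:=X_{\rm sing}\cup\{y\in X_{\rm reg}: dF\text{ and }dF^*\text{ are both singular on }T_yX\}.
\]
In both cases, $Y_F$ is algebraic, is invariant under conjugation, and contains $\Sigma_F$.

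\step{1}{For $k\ge2d+1$ and a dense set of $F\in\PP_k$, the map $F|_X$ is finite and $(F,F^*)$ has no bolt of length $d$ in $Y_F$}
The points of $X$ at infinity form a projective set of dimension less than $d$. For $F$ in a Zariski open dense set, the $d$ leading forms of $F$ have no common zero there. Then $F|_X$ is finite, that is, the coordinate ring $\CC[X]$ is a finitely generated module over $\CC[z]$ via $F$.

Consider the constructible set of all pairs $(F,G)\in\PP_k^2$ together with a reduced bolt in $X$. If $m=d$, require also that $dF$ is singular at those points of the bolt that lie in $X_{\rm reg}$. Since $k\ge2d+1$, values and first derivatives at $d+1$ points can be prescribed freely. So the determinant conditions are independent of each other and of the conditions in (B2). After subtracting them, each point contributes at most $d-1$ to the dimension. The set therefore has dimension at most
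\[
\dim\PP_k^2+(d+1)(d-1)-d^2\quad\text{for paths},\qquad
\dim\PP_k^2+n(d-1)-nd\quad\text{for cycles}.
\]
Hence its projection lies in a proper algebraic subset of $\PP_k^2$. Now use (B1) and (B4).

\step{2}{For such $F$, the algebra $\CC[F]$ is dense in $C(\Sigma_F)$}
Otherwise, some measure $\mu\ne0$ on $\Sigma_F$ annihilates $\CC[F]$. The Zariski closure $Z\subset Y_F$ of $\supp\mu$ is invariant under conjugation. Let $Z_j$ be the constructible set of points of $Z$ at which no bolt in $Z$ of length $j$ with first label $F$ starts. Thus $Z_1$ consists of the points that are alone in their fiber of $F|_Z$, and $Z_d=Z$. By (B3),
\[
Z_{j+1}\subset Z_1\cup(F|_Z)^{-1}\big(\{F(\bar y):y\in Z_j\}\big).
\]
As $F|_Z$ is finite, induction gives $\dim Z_1=\dim Z$. Outside a subset of smaller dimension, $Z$ is regular and $F|_Z$ is an immersion. So we can choose $y\in Z_1$ with these two properties. The components of $F-F(y)$ then generate the maximal ideal of $y$ in $\CC[Z]$.

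Let $\mathfrak m\subset\CC[z]$ be the maximal ideal of $F(y)$. We have shown that the finitely generated $\CC[z]$-module $\mathcal Q=\CC[Z]/\CC[F|_Z]$ satisfies $\mathfrak m\mathcal Q=\mathcal Q$. By Nakayama's lemma, $q\mathcal Q=0$ for some $q\in\CC[z]$ with $q(F(y))=1$. Hence $(q\circ F)\,\mu$ annihilates all polynomials on $\R^N$, so it is zero. Thus $q\circ F$ vanishes on $\supp\mu$, and therefore on $Z$. This contradicts $q(F(y))=1$.

\step{3}{Completing the proof}
For $j\in\N$, consider the set of all smooth $F$ for which some polynomial map $R$ satisfies $|R(F(x))-x|<1/j$ on $\Sigma_F$. It is open, since $\Sigma_{\tilde F}$ lies in a given neighborhood of $\Sigma_F$ for $\tilde F$ close to $F$. It is dense by Steps 1 and 2, since polynomial maps are dense in $C^\infty(M;\CC^d)$. By the Weierstrass theorem, every $F$ in the intersection of these sets has the stated property.
\end{proof}

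\subsection{Local decoders}

In this and the next two subsections, $m<d$. We first consider polynomial maps $\CC^m\to\CC^d$. Let $\mathcal B\subset\PP_d^2$ be the Zariski closure of the set of pairs that have a reduced bolt with $y_0=0$. Let $D\ge d$ be an integer. We call a polynomial map $F$ \emph{tame} if
\begin{itemize}
\item $(j^dF,j^dF^*)\notin\mathcal B$, and
\item $F'-F'(0):\CC^m\to\CC^m$ has an isolated zero of multiplicity at most $D$ at $0$.
\end{itemize}
Fix finitely many local parametrizations $\varphi_i:\{\xi\in\R^m:|\xi|<2\}\to M$ such that the images of the closed unit ball cover $M$. We call $F\in C^\infty(M;\CC^d)$ \emph{tame} if $j^D\big(F\circ\varphi_i(\xi+\cdot)\big)$ is tame for all $i$ and all $|\xi|\le1$.

\begin{lemma}\label{lem:tame}
Tameness of a polynomial map $F$ depends only on $j^DF-F(0)$. One can choose $D=D(m,d)$ such that the tame maps are open and dense in $C^\infty(M;\CC^d)$.
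\end{lemma}

The proof is a count of codimensions; see Appendix~\ref{app:tame}. We fix this $D$. The next lemma says that tame maps do not even have approximate bolts. It is essential that the exponent does not depend on $k$.

\begin{lemma}\label{lem:gap}
There is $\nu=\nu(d)\in\N$ with the following property. Let $k\ge D$ and let $F_0\in\PP_k$ be tame. Then there is a polydisc $B\subset\CC^m$ such that for all $F\in\PP_k$ near $F_0$, every chain of length $d$ for $(F,F^*)$ in $B$ satisfies
\[
\max_j\|H_j(y_j)-H_j(y_{j-1})\|\ge\Big(\min_j\|y_j-y_{j-1}\|\Big)^\nu .
\]
\end{lemma}

\begin{proof}
Let $P=\binom{d+1}{2}$ and $\nu=(d+1)^{P+1}$. If the claim fails, there is a sequence of maps $F\to F_0$ with chains that shrink to $0$, have smallest step of norm $\delta>0$, and have all defects smaller than $\delta^\nu$. Note that $\delta\to0$.

Put $\delta_i=\delta^{(d+1)^i}$. For some $i\in\{0,\dots,P\}$, none of the $P$ distances $\|y_a-y_b\|$ lies in $[\delta_{i+1},\delta_i)$. If all of them are at least $\delta_i$, we keep the chain. Otherwise we choose $a<b$ with $\|y_a-y_b\|<\delta_{i+1}$ and $b-a$ minimal. Then $b-a\ge2$, and we pass to the chain $y_a,\dots,y_{b-1},y_a$. In both cases we obtain a reduced chain with defects $O(\delta_{i+1})$ whose distinct points are at least $\delta_i$ apart.

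These points have Lagrange polynomials of degree at most $d$ with coefficients $O(\delta_i^{-d})$. By (B2), we can turn the chain into a bolt by changing the two maps $F$ and $F^*$, independently of each other, by $O(\delta_{i+1}\delta_i^{-d})=O(\delta)$. So there are pairs in $\PP_k^2$ that converge to $(F_0,F_0^*)$ and have reduced bolts shrinking to $0$.

Replace both maps by their Kergin interpolants at the points of the bolt, repeating points to get $d+1$ nodes. The Kergin interpolant \cite{Ker,MM} has degree at most $d$, has the same values at the nodes, depends polynomially on the nodes and on the polynomial, and equals the Taylor polynomial if all nodes coincide. Finally, translate the bolt so that it starts at $0$. This gives pairs in $\mathcal B$ that converge to $(j^dF_0,j^dF_0^*)$, contradicting tameness.
\end{proof}

The following proposition is the core of the paper. It represents any holomorphic function of $x$ approximately as a holomorphic function of $F(x)$, up to a \emph{positive} weight.

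\begin{proposition}\label{prop:local}
There is $\kappa=\kappa(m,d)$ with the following property. Let $k\ge D$, and let $F_0\in\PP_k$ be tame with $F_0(0)=0$. Then there are $C,\rho,\eps_0>0$, a polydisc $V\subset\CC^d$ and a neighborhood of $F_0$ in $\PP_k$ such that the following holds for all $F$ in this neighborhood and all $\eps\in(0,\eps_0)$.

There is a function $\Omega:\{x\in\R^m:|x|<\rho\}\to[1,\infty)$ such that for each holomorphic $g$ on the unit polydisc of $\CC^m$ with $|g|\le1$, some holomorphic function $\TT g$ on $V$ satisfies
\[
|\TT g|\le C\eps^{-\kappa}\qquad\text{and}\qquad
\big|\TT g(F(x))-\Omega(x)\,g(x)\big|\le C\eps\,\Omega(x)\quad\text{for }x\in\R^m,\ |x|<\rho .
\]
\end{proposition}

\begin{proof}
\step{1}{A forest of solutions}
Take $B$ from Lemma~\ref{lem:gap}, so small that $0$ is the only zero of $F_0'$ in its closure. Let $D_0\le D$ be the multiplicity of this zero. By Rouch\'e's theorem, for $(F,w)$ near $(F_0,0)$, each of the equations $F'(y)=w$ and $(F^*)'(y)=w$ has exactly $D_0$ solutions in $B$, counted with multiplicity. They tend to $0$ as $(F,w)\to(F_0,0)$. Below, ``solutions'' always means these.

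Let $H_j=F^*$ for odd $j$ and $H_j=F$ for even $j$. Choose successively polydiscs $U_d,\dots,U_0\subset B$ and $V_0\subset\CC^d$, and a neighborhood of $F_0$, such that the following holds for all $F$ in it. For $z\in V_0$, the solutions of $F'(y)=z'$ lie in $U_0$. For $\eta\in U_{j-1}$, the solutions of $H_j'(y)=H_j'(\eta)$ lie in $U_j$.

Consider the forest with $D_0$ roots on level $0$, in which each vertex on the levels $0,\dots,d-1$ has $D_0$ children. Given $z\in V_0$, we attach a point $y_v$ to each vertex $v$. The roots carry the solutions of $F'(y)=z'$. The children of a vertex $v$ on level $j-1$ carry the solutions of $H_j'(y)=H_j'(y_v)$. This assignment is unique up to an automorphism of the forest. Every descending path from a root is a chain with labels $H_1,H_2,\dots$.

We will use the following fact:
\begin{itemize}
\item[$(*)$] A holomorphic function of $z$ and independent variables $(y_v)_v$ that is invariant under the automorphisms of the forest becomes a holomorphic function of $z$ when the solutions are inserted.
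\end{itemize}
Indeed, a holomorphic function that is symmetric in the solutions of $H_j'(y)=w$ is holomorphic in $w$ and in any parameters. This is clear off the critical values of $H_j'$, and Riemann's extension theorem gives the rest. Applying this one level at a time, starting with the leaves, proves $(*)$.

\step{2}{Defining $\TT g$}
Let $(e_\alpha)_{\alpha\in A}$ be the list of all coordinates of the following vectors: $F(y_i)-z$ for each root $i$, and the step and the defect of each edge. The automorphisms permute $A$, and $|A|$ is bounded in terms of $m$ and $d$.

We think of a subset $S\subset A$ as a guess of which $e_\alpha$ are large. An edge is an \emph{$S$-edge} if $S$ contains a coordinate of its step and no coordinate of its defect. The \emph{$S$-height} of a root is the greatest length of a descending path of $S$-edges that starts there. A root $i$ is an \emph{$S$-candidate} if $S$ contains no coordinate of $F(y_i)-z$. Let $I(S)$ be the set of $S$-candidates of greatest $S$-height, or the set of all roots if there is no candidate. The map $S\mapsto I(S)$ does not depend on $z$ and commutes with the automorphisms.

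For $n\in\N_0$, put
\[
\lambda_n=\eps^{(4\nu+4)^n}\le\eps\qquad\text{and}\qquad t_n=(\lambda_1\cdots\lambda_n)^{-1}\le\lambda_n^{-2},
\]
with $t_0=1$. Define
\[
w_S=t_{|S|}\prod_{\alpha\in S}e_\alpha,\qquad Q_n=\sum_{|S|=n}w_S,\qquad q_n=(Q_n\circ F)^* .
\]
By $(*)$, $Q_n$ is holomorphic on $V_0$, and $|Q_n|\le C\lambda_n^{-2}$. Shrinking the neighborhood of $F_0$, choose a polydisc $U\subset U_0$ of radius at most $1/2$ with $F(2U)\subset V_0$. Then choose a polydisc $V\subset V_0$ such that the roots lie in $U$ for $z\in V$. Finally choose $\rho$ such that $|x|<\rho$ implies $x\in U$ and $F(x)\in V$. By Cauchy's estimates, both the supremum and the Lipschitz constant of $g\,q_n$ on $U$ are at most $C\lambda_n^{-2}$. Set
\begin{equation}\label{eq:T}
\TT g(z)=\sum_{S\subset A}\frac{w_S}{|I(S)|}\sum_{i\in I(S)}(g\,q_{|S|})(y_i),
\qquad
\Omega(x)=\sum_{n=0}^{|A|}|Q_n(F(x))|^2 .
\end{equation}
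By $(*)$, $\TT g$ is holomorphic on $V$. We have $|\TT g|\le C\lambda_{|A|}^{-4}\le C\eps^{-\kappa}$ with $\kappa=\kappa(m,d)$. Also $\Omega\ge1$, since $Q_0=1$.

\step{3}{The relevant sets $S$ separate large from small}
Fix a real $x$ with $|x|<\rho$ and let $z=F(x)$. Put $w_{\max}=\max_S|w_S|\ge1$. Call a set $S$ with $|S|=n$ \emph{active} if $|w_S|\ge\lambda_n^3\,w_{\max}$. For $\alpha\in S$ we have $w_S=w_{S\setminus\{\alpha\}}\,e_\alpha/\lambda_n$, and for $\alpha\notin S$ we have $w_{S\cup\{\alpha\}}=w_S\,e_\alpha/\lambda_{n+1}$. For active $S$, this gives
\begin{equation}\label{eq:gap}
|e_\alpha|\ge\lambda_n^4\quad\text{if }\alpha\in S,\qquad
|e_\alpha|\le\lambda_{n+1}\lambda_n^{-3}=\lambda_n^{4\nu+1}\quad\text{if }\alpha\notin S .
\end{equation}
In particular, there is at most one active set of each cardinality. Apply this to a set $S$ with $|w_S|=w_{\max}$. For small $\eps_0$ we get $|Q_{|S|}(z)|\ge(1-2^{|A|}\eps^3)\,w_{\max}\ge w_{\max}/2$, and hence
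\begin{equation}\label{eq:wmax}
w_{\max}\le w_{\max}^2\le4\,\Omega(x).
\end{equation}

\step{4}{If $S$ is active, $|S|=n$ and $i\in I(S)$, then $\|y_i-x\|<\lambda_n^4$}
Since $F(x)=z$, we have $x=y_{i_0}$ for some root $i_0$, and $i_0$ is an $S$-candidate by \eqref{eq:gap}. So $i$ is a candidate of greatest $S$-height, say $h$. By \eqref{eq:gap}, a path of $S$-edges has steps of norm at least $\lambda_n^4$ and defects of norm less than $\lambda_n^{4\nu}$. Lemma~\ref{lem:gap} therefore gives $h<d$.

Suppose that $\|y_i-x\|\ge\lambda_n^4$. Let $y_i=\eta_0,\eta_1,\dots,\eta_h$ be the points along a descending path of $S$-edges, and consider the chain
\[
x,\ \bar\eta_0,\ \bar\eta_1,\ \dots,\ \bar\eta_h\qquad\text{with labels }H_1,\dots,H_{h+1}.
\]
Since $x$ is real, its first step is $\overline{y_i-x}$ and its first defect is $\overline{F(y_i)-z}$. By (B3), its other steps and defects are the conjugates of those of the path. All its points lie in $B$, the first $m$ coordinates of all its defects vanish, and $h+1\le d$. Hence this chain occurs in the forest as a descending path from $i_0$. Its steps have norm at least $\lambda_n^4$, and its defects have norm at most $\lambda_n^{4\nu+1}$. By \eqref{eq:gap} it consists of $S$-edges. So the candidate $i_0$ has $S$-height at least $h+1$, a contradiction.

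\step{5}{Completing the proof}
Note that $q_n(x)=\overline{Q_n(z)}$. We claim that for every $S$ with $|S|=n$, the corresponding term in \eqref{eq:T} equals
\[
w_S\,g(x)\,\overline{Q_n(z)}+O(\eps\,w_{\max}).
\]
If $S$ is active, this follows from Step 4 and the Lipschitz bound $C\lambda_n^{-2}$. If $S$ is not active, both the term and $w_S\,g(x)\overline{Q_n(z)}$ are bounded by $\lambda_n^3w_{\max}\cdot C\lambda_n^{-2}$. Summing over $S$ gives $\TT g(z)=\Omega(x)g(x)+O(\eps\,w_{\max})$. Now use \eqref{eq:wmax}.
\end{proof}

\subsection{Global decoders}

After rescaling, we may assume that $M\subset[0,1]^N$ has diameter at most $1/2$. We divide by means of the classical product formula. If $\Re h\ge1/\Lambda$ and $|h|\le\Lambda$ with $\Lambda\ge2$, then $b=1-h/\Lambda^3$ satisfies $|b|^2\le1-\Lambda^{-4}$, and
\begin{equation}\label{eq:div}
\Lambda^{-3}\prod_{j=0}^{n-1}\big(1+b^{2^j}\big)=\frac{1-b^{2^n}}{h}.
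\end{equation}
So $1/h$ can be computed with relative error $\eps$ in $O(\log(\Lambda/\eps))$ operations.

\begin{lemma}\label{lem:improve}
Let $F_0\in C^\infty(M;\CC^d)$ be tame and let $J\ge2$ be an integer. There are $C,\delta_0>0$ and a neighborhood of $F_0$ such that for all $F$ in this neighborhood and all $\delta\in(0,\delta_0)$, every $\delta$-decoder for $F$ can be turned into a $\delta^J$-decoder with at most $C\delta^{-m}$ further operations.
\end{lemma}

\begin{proof}
Put $r=\delta^{1/4}$ and $\eps=\delta^{J+1}$. Fix $k\ge\max\{D,\,4(J+1)(\kappa+1)\}$, so that $\eps^{-\kappa}r^k\le\eps$. This is possible because $\kappa$ does not depend on $k$. Throughout, $\delta$ is sufficiently small.

\step{1}{Local formulas}
For $p=\varphi_i(\xi)\in M$ with $|\xi|\le1$, put $\varphi_p=\varphi_i(\xi+\cdot)$ and $F_p=j^k(F\circ\varphi_p)-F(p)$. For $F=F_0$, the maps $F_p$ range over a compact set of tame elements of $\PP_k$. So Proposition~\ref{prop:local} applies to $F_p$ with constants that are uniform in $p$ and in $F$ near $F_0$. Apply it to $g=1$ and to the (rescaled) components of $j^k\varphi_p$. Let $h_p(z)$ and $a_p(z)$ be the Taylor polynomials of order $k$ of $\TT1$ and $\TT(j^k\varphi_p)$, evaluated at $z-F(p)$. By Cauchy's estimates,
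\begin{equation}\label{eq:far}
|h_p|+|a_p|\le C\eps^{-\kappa}\quad\text{on }F(M).
\end{equation}
If $x\in M$ and $|x-p|\le r$, then $x=\varphi_p(y)$ with $|y|\le Cr$. The Taylor remainders of $F\circ\varphi_p$, of $\varphi_p$ and of $\TT g$ cause errors of at most $C\eps^{-\kappa}r^k\,\Omega(y)\le C\eps\,\Omega(y)$. Writing $\Omega_p(x)=\Omega(y)\ge1$, we obtain
\begin{equation}\label{eq:near}
|h_p(F(x))-\Omega_p(x)|+|a_p(F(x))-x\,h_p(F(x))|\le C\eps\,\Omega_p(x)\quad\text{if }|x-p|\le r.
\end{equation}

\step{2}{Gluing}
Let $R$ be a $\delta$-decoder. Let $p$ run through an $r^2$-dense subset of $M$ with $O(r^{-2m})$ points, and let $n\in[r^{-3},2r^{-3})$ be a power of two. Define
\[
\psi_p(u)=\big(1-(u-p)^T(u-p)\big)^n,\qquad
h=\sum_p(\psi_p\circ R)\,h_p,\qquad a=\sum_p(\psi_p\circ R)\,a_p .
\]
Fix $x\in M$, and evaluate $R$, $h$ and $a$ at $F(x)$. We have $\psi_p(x)>0$. Since $|R-x|\le r^4$ and $1-|x-p|^2\ge3/4$, we also have $\psi_p(R)=\psi_p(x)(1+O(r))$.

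If $|x-p|>r$, then $\psi_p(x)\le e^{-1/r}$. By \eqref{eq:far}, these $p$ together contribute at most $\eps$ to $h$ and to $a$. For the nearest $p$ we have $\psi_p(x)\ge1-nr^4\ge1/2$. Hence
\[
\omega:=\sum_{|x-p|\le r}\psi_p(x)\,\Omega_p(x)\ge\tfrac12 ,
\]
and \eqref{eq:near} gives $|h-\omega|\le Cr\omega$ and $|a-xh|\le C\eps\omega$. Thus
\[
\Re h\ge\omega/2\ge1/4,\qquad|h|\le Cr^{-2m}\eps^{-\kappa},\qquad|a/h-x|\le C\eps .
\]
Replacing $1/h$ by \eqref{eq:div} with relative error $\eps$ gives a decoder of accuracy $C\eps\le\delta^J$. Each $p$ requires $O(\log(1/r))$ operations, and so does the division. The total is $O(r^{-2m}\log(1/r))=O(\delta^{-m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
Let $\UU$ be the set of tame embeddings that have an $\eps$-decoder for every $\eps>0$. Since $2d>2m$, embeddings are open and dense by Whitney's theorem. So $\UU$ is dense by Lemma~\ref{lem:tame} and Proposition~\ref{prop:start}.

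To see that $\UU$ is open, let $F_0\in\UU$, apply Lemma~\ref{lem:improve} with $J=2$, and fix $\delta<\min\{\delta_0,1\}$. A $(\delta/2)$-decoder for $F_0$ is a $\delta$-decoder for all $F$ near $F_0$. The lemma then gives decoders for $F$ of accuracies $\delta^2,\delta^4,\dots$. Hence $F\in\UU$.

Finally, let $F\in\UU$, and let $c(\eps)<\infty$ be the least number of operations of an $\eps$-decoder. For each $J$, the lemma gives $c(\eps)\le c(\eps^{1/J})+C\eps^{-m/J}$ for all sufficiently small $\eps$. Iterating yields $c(\eps)=O(\eps^{-m/J})$. Choose $J\ge m/\gamma$.
\end{proof}

\subsection{The optimal rate for deep networks}

A \emph{product network} is a layered network with an affine output in which each node computes the product of two complex affine functions of the preceding layer. Its \emph{size} is the number of nodes and connections. A map that is computed with $n$ operations is computed by a product network of size $O(n^2)$: perform one operation per layer and copy all earlier values. The next lemma is proved in Appendix~\ref{app:product}.

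\begin{lemma}\label{lem:product}
Let $\sigma$ be as in Theorem~\ref{thm:rate}. A product network of size $n$ can be approximated on any compact set, to any accuracy, by a network with activation function $\sigma$ and $O(n)$ non-zero weights. If the coefficients of the product network vary in a bounded set, the architecture can be kept fixed, with weights that depend continuously on these coefficients.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\UU$ from Theorem~\ref{thm:decoder}. Using a bounded linear extension operator, extend $f\circ F$ to $\tilde f\in C^s(\R^N)$. For large $n$, we construct a product network of size $O(n^m)$ with error $O(n^{-s})$ whose coefficients depend continuously on $f$. By Lemma~\ref{lem:product}, this proves the theorem.

Let $I$ be the set of all $p\in\{0,\dots,n\}^N$ with $\dist(p/n,M)\le\sqrt N/n$. Then $|I|=O(n^m)$. Let $P_p$ be the Taylor polynomial of $\tilde f$ of order $s-1$ at $p/n$. Theorem~\ref{thm:decoder} provides an $n^{-s-3}$-decoder $R$ computed with $O(\sqrt n)$ operations. For $x\in M$, write $u=R(F(x))$ and consider
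\[
G_p(u)=e^{-(nu-p)^T(nu-p)}=e^{-|p|^2}\;e^{-n^2u^Tu}\;\prod_{i=1}^N\big(e^{2nu_i}\big)^{p_i}.
\]
Define $\psi_p$ by replacing each of the $N+1$ non-constant exponentials $e^w$ on the right by $(1+w/\ell)^\ell$, where $\ell\in[n^6,2n^6)$ is a power of two. As $|w|\le Cn^2$, each replacement has relative error $O(n^{-2})$. Together with $|u-x|\le n^{-s-3}$, this gives
\[
\psi_p=G_p(x)\,\big(1+O(1/n)\big),\qquad\text{where }G_p(x)=e^{-|nx-p|^2}.
\]
Put $h=\sum_{p\in I}\psi_p$ and $a=\sum_{p\in I}\psi_p\,P_p(u)$. Some $p\in I$ satisfies $|nx-p|\le\sqrt N$, so $\Re h\ge1/C$. Moreover, $|h|\le C$ and
\[
|a-\tilde f(x)\,h|\le C\sum_{p\in I}e^{-|nx-p|^2}\big(|x-p/n|^s+n^{-s}\big)\le Cn^{-s}.
\]
Computing $a/h$ by \eqref{eq:div} thus gives $f(F(x))$ up to $O(n^{-s})$.

It remains to count. The decoder has size $O(n)$. The $N+1$ approximate exponentials need $O(\log n)$ layers of bounded width. All their powers up to order $n$ are obtained by doubling, in layers of sizes $O(1),O(2),O(4),\dots,O(n)$. Then $a$ and $h$ need boundedly many layers of size $O(n^m)$, and the division needs $O(\log n)$ layers of bounded width. Only the coefficients of the $P_p$ depend on $f$, and they are bounded linear functionals of $f$.
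\end{proof}

\subsection{Sufficiency up to the critical dimension}

Let $\EE=\CC[z]+\sum_{j=1}^d\bar z_j\,\CC[z]$. This space is a module over $\CC[z]$ and is invariant under complex affine changes of coordinates.

\begin{proposition}\label{prop:critical}
Let $m=d$. For a residual set of $F\in C^\infty(M;\CC^d)$, the space $\EE$ is universal on $F(M)$.
\end{proposition}

\begin{proof}
Let $E(F)\subset F(M)$ be the closure of the union of the supports of all measures on $F(M)$ that annihilate $\EE$. We must show that $E(F)$ is empty. For $g\in C_c(\CC^d)$, put
\[
\dist_g(F)=\inf_{e\in\EE}\ \sup_{F(M)}|g-e|.
\]
By the Hahn--Banach theorem,
\begin{equation}\label{eq:HB}
\dist_g(F)\le\sup_{E(F)}|g-e|\qquad\text{for all }e\in\EE,
\end{equation}
and $E(F)$ meets an open set $O$ if and only if $\dist_g(F)>0$ for some $g\in C_c^\infty(O)$.

\step{1}{The residual set}
Each function $\dist_g$ is upper semicontinuous, so its points of continuity form a residual set. Since $C_c(\CC^d)$ is separable in the supremum norm, there is a residual set $\mathcal R$ at whose points all $\dist_g$ are continuous. For $O$ in a countable base of $\CC^d$, let $\mathcal W_O$ be the interior of $\{F:E(F)\cap O\ne\emptyset\}$. If $F\in\mathcal R$ and $E(F)$ meets $O$, then $F\in\mathcal W_O$. Remove from $\mathcal R$ the nowhere dense boundaries of all $\mathcal W_O$. If now $F\in\mathcal R$ and $E(F)$ misses $O$, then so does $E(\tilde F)$ for all $\tilde F\in\mathcal R$ near $F$. By compactness, for every $F\in\mathcal R$ and every neighborhood $\tilde E$ of $E(F)$,
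\begin{equation}\label{eq:usc}
E(\tilde F)\subset\tilde E\qquad\text{for all }\tilde F\in\mathcal R\text{ near }F.
\end{equation}
We also require that each $F\in\mathcal R$ satisfies Proposition~\ref{prop:start} and is an immersion with finitely many multiple points. The last condition is residual by Whitney's theorem. Fix $F\in\mathcal R$, and suppose that $E=E(F)$ is not empty.

\step{2}{A peak point}
Let $\Sigma$ be the union of $F(\Sigma_F)$ and the multiple points. A compact set on which $\CC[z]$ is universal is polynomially convex. Universality therefore survives adding one point: use the powers of a polynomial that equals $1$ at the new point and has modulus less than $1$ on the set. So $\CC[z]$ is universal on $\Sigma$. In particular $E\not\subset\Sigma$, and some $Q\in\CC[z]$ satisfies $\sup_\Sigma|Q|<\sup_E|Q|$.

For small $\eta>0$, the Euclidean norm of $\Psi(z)=(Q(z),\eta z)$ attains its maximum over $E$ at a point $p\notin\Sigma$. The polynomial
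\[
b_0(z)=\tfrac12\big(1+\langle\Psi(z),\Psi(p)\rangle/|\Psi(p)|^2\big)
\]
satisfies $b_0(p)=1$ and $|b_0|<1$ on $E\setminus\{p\}$.

As $p\notin\Sigma$, we can choose complex affine coordinates with $p=0$ and $T_pF(M)=\R^d$. In a coordinate ball $\omega_3\subset\R^d$ around the unique preimage of $p$, we then have $F(x)=x+i\psi(x)$, where $\psi$ is real and $d\psi$ has operator norm at most $1/20$. Let $\omega_1\Subset\omega_2\Subset\omega_3$ be concentric open balls, and let $U$ be an open neighborhood of $p$ with $F^{-1}(\overline U)\subset\omega_1$. Choose a multiple $b$ of $b_0$ and a compact neighborhood $\tilde E$ of $E$ such that
\[
|b(p)|>1\qquad\text{and}\qquad|b|<1\text{ on }\tilde E\setminus U .
\]
Since $p\in E$, there is $g\in C_c^\infty(U\cap\{|b|>1\})$ with $\dist_g(F)>0$.

\step{3}{Perturbing $F$}
By an arbitrarily small change of $\psi$ inside $\omega_3$, we obtain a map $G$ that is polynomial near $\overline{\omega_2}$ and has $|d\psi|\le1/10$. This polynomial map is biholomorphic on a complex neighborhood of $\overline{\omega_2}$. So $\Theta=G^*\circ G^{-1}$ is holomorphic near $\Gamma=G(\overline{\omega_2})$. On $\Gamma$ we have $\Theta(z)=\bar z$, and $d\Theta=(I-i\,d\psi)(I+i\,d\psi)^{-1}$ differs from $I$ by less than $1/4$.

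Let $v=(1,i,0,\dots,0)$; here we use $d\ge2$. The function $u(z)=\bar v^T(\bar z-\Theta(z))$ vanishes on $\Gamma$. Since $v^Tv=0$, the function $\tau\mapsto u(z+\tau v)$ is holomorphic. For $z\in\Gamma$, its derivative at $0$ is $-\bar v^Td\Theta(z)\,v\ne0$.

The set $\Gamma$ is polynomially convex, being a compact graph over a subset of $\R^d$ with Lipschitz constant less than $1$.\footnote{Extend the graph over $\R^d$ with the same Lipschitz constant. For $w\notin\Gamma$, let $c$ be the point of the extended graph with $\Re c=\Re w$. Then $|\exp(-(z-c)^T(z-c))|$ is larger at $w$ than anywhere on $\Gamma$.}
By the Oka--Weil theorem, $\Theta$ is a uniform limit of polynomial maps on a neighborhood of $\Gamma$. Hence we can choose $e\in\EE$ arbitrarily $C^\infty$-close to $u$ on a fixed neighborhood of $\Gamma$. Also, $g\,b^{-n}\to0$ in $C^\infty$ as $n\to\infty$, because $|b|>1$ on $\supp g$. By the implicit function theorem, for all large $n$ the equation
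\[
(e-g\,b^{-n})\big(G(x)+\tau_n(x)\,v\big)=0\qquad(x\in\overline{\omega_2})
\]
has a smooth solution $\tau_n$. It is as small in $C^\infty$ as we wish if $e$ is close to $u$ and $n$ is large.

Put $F_n=G+\chi\tau_nv$, where $\chi\in C_c^\infty(\omega_2)$ equals $1$ on $\omega_1$. We can arrange that for all large $n$, the map $F_n$ lies in a prescribed neighborhood of $F$, and that $F_n(M\setminus\omega_1)$ misses $U$. On $F_n(\omega_1)$ we have $e\,b^n=g$. On the compact set $\tilde E\setminus U$ we have $g=0$, and $e\,b^n\to0$ uniformly. So for large $n$,
\[
\sup_{F_n(M)\cap\tilde E}|g-e\,b^n|<\tfrac12\dist_g(F).
\]
This inequality persists if $F_n$ is replaced by a sufficiently close $\tilde F\in\mathcal R$. Since $e\,b^n\in\EE$, \eqref{eq:HB} and \eqref{eq:usc} give $\dist_g(\tilde F)<\frac12\dist_g(F)$. As $\tilde F$ is arbitrarily close to $F$, this contradicts the continuity of $\dist_g$ at $F$.
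\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class} for $m\le m^*$, and of part a)]
If $m^*=\infty$, the networks are universal on every compact set by \cite[Theorems 1.3 and 1.4]{V}. So let $\sigma$ be polyharmonic and not a polynomial. The set
\[
\mathcal S=\{(a,b)\in\N_0^2:\partial^a\bar\partial^b\sigma\not\equiv0\}
\]
is infinite and closed under decreasing $a$ or $b$. By \cite[Lemma 4.2]{V}, the locally uniform closure of $\NN^1_{\sigma,1}$ contains $w^a\bar w^b$ for all $(a,b)\in\mathcal S$. Substituting $w=c^Tz$ and varying $c\in\CC^d$, we see that the closure of $\NN^d_{\sigma,1}$ contains $z^\alpha\bar z^\beta$ whenever $(|\alpha|,|\beta|)\in\mathcal S$.

The set $\mathcal S$ contains $\N_0\times\{0\}$ or $\{0\}\times\N_0$. So the closure of $\NN^d_{\sigma,1}$ contains $\CC[z]$ or its conjugate. The same holds for every $L$, since each further layer can approximate $w\mapsto w$ or $w\mapsto\bar w$. If $m<d$ and $F\in\UU$, both algebras are universal on $F(M)$ by Theorem~\ref{thm:decoder} and the Weierstrass theorem. This proves a).

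It remains to treat $m=m^*=d$, so $L=1$. Every polynomial is the Laplacian of a polynomial, so in this case $\Delta\sigma=4\partial\bar\partial\sigma$ is not a polynomial. Hence $\mathcal S$ contains $\N_0\times\{0,1\}$ or $\{0,1\}\times\N_0$. The closure of $\NN^d_{\sigma,1}$ then contains $\EE$ or its conjugate, and Proposition~\ref{prop:critical} applies.
\end{proof}

\subsection{Necessity beyond the critical dimension}

\begin{lemma}\label{lem:jets}
Let $q\in\N$, and let $\mathcal F_q$ be the space of smooth functions $\Phi$ on $\CC^d$ with $\partial^\alpha\bar\partial^\beta\Phi\equiv0$ whenever $|\alpha|,|\beta|\ge q$. Then $\mathcal F_q$ is not universal on any compact set $K$ that contains a smoothly embedded $(d+1)$-dimensional ball.
\end{lemma}

\begin{proof}
Let $\varphi$ parametrize the ball. For a parameter $t$, let $\mathcal J_t$ be the space of $n$-jets at $t$ of the functions $\Phi\circ\varphi$ with $\Phi\in\mathcal F_q$. Only $O(n^d)$ of the derivatives $\partial^\alpha\bar\partial^\beta\Phi$ of order at most $n$ can be non-zero. So for large $n$, we have $\dim\mathcal J_t<\binom{n+d+1}{d+1}$ for all $t$, and $\mathcal J_t$ is a proper subspace of the space of all $n$-jets.

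Near a point where $\dim\mathcal J_t$ is maximal, these spaces form a smooth vector bundle. A non-zero section of its annihilator is a linear differential operator $P\ne0$ with smooth coefficients such that $P(\Phi\circ\varphi)=0$ for all $\Phi\in\mathcal F_q$. Choose a test function $\chi$ with $P^T\chi\ne0$, where $P^T$ is the formal transpose. The image of $P^T\chi\,dt$ under $\varphi$ is a non-zero measure on $K$ that annihilates $\mathcal F_q$.
\end{proof}

The space $\mathcal F_1$ consists of the pluriharmonic functions. For these, a standard perturbation argument for analytic discs (compare \cite{F87}) gives an obstruction in dimension $d$.

\begin{lemma}\label{lem:discs}
Let $m=d$. For all $F$ in a non-empty open subset of $C^\infty(M;\CC^d)$, the measures on $F(M)$ that annihilate $\mathcal F_1$ form a space of infinite dimension.
\end{lemma}

\begin{proof}
Since $d\ge2$, the manifold $M$ contains disjoint copies of $S^1\times[-1,1]^{d-1}$ and $[-1,1]^d$. Choose $F_0$ to map them in the obvious way onto $\{|z_1|=1\}\times[-1,1]^{d-1}$ and $i[-1,1]^d$. For $F$ near $F_0$, the set $F(M)$ contains two pieces. Near the circle $\{|z_1|=1\}\times\{0\}$, it contains the zero set of a map $\varrho$ that is $C^3$-close to
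\[
\varrho_0(z)=(|z_1|^2-1,\ \Im z_2,\ \dots,\ \Im z_d).
\]
Near $0$, it contains a graph $\{\Re z=\phi(\Im z)\}$ with $\phi$ small in $C^3$.

We look for holomorphic maps $f$ from the unit disc to $\CC^d$, of class $C^{1/2}$ up to the boundary, with
\[
\varrho\circ f=0\text{ on }S^1,\qquad\Re f(0)=\phi(\Im f(0)),\qquad\Im f_1(0)=\tau,\qquad\Im\tfrac{df_1}{d\zeta}(0)=0 .
\]
For $(\varrho,\phi,\tau)=(\varrho_0,0,0)$, a solution is $f(\zeta)=(\zeta,0,\dots,0)$. Write a variation of $f$ as $(c+\zeta h_1,h_2,\dots,h_d)$. The linearized system prescribes $c$, the boundary values of $\Re h_1$ together with $\Im h_1(0)$, and for $j\ge2$ the boundary values of $\Im h_j$ together with $\Re h_j(0)$. It is an isomorphism, since harmonic conjugation is bounded on $C^{1/2}$.

By the implicit function theorem, there is a solution $f_\tau$ for all $F$ near $F_0$ and all small $\tau\in\R$. Its center and its boundary lie in $F(M)$. By the mean value property,
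\[
\Phi\mapsto\Phi(f_\tau(0))-\frac1{2\pi}\int_0^{2\pi}\Phi(f_\tau(e^{i\theta}))\,d\theta
\]
annihilates $\mathcal F_1$. These measures are linearly independent, because the centers are distinct and lie away from all the boundaries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class} for $m>m^*$, and of part b)]
Let $m^*<\infty$. If $\sigma$ is a polynomial, then $\NN^d_{\sigma,L}$ has finite dimension, so it is not universal unless $F(M)$ is finite. In the other cases, $\NN^d_{\sigma,L}\subset\mathcal F_q$ for some $q$. For $L=1$ this follows from $\Delta^q\sigma=0$ and the chain rule. For $L\ge2$, every network is holomorphic or antiholomorphic. So Lemma~\ref{lem:jets} proves b). It also settles the case $m>d$, since the maps of rank greater than $d$ at some point then form a non-empty open set.

It remains to treat $m=d$ and $m^*=d-1$. Then every network is the sum of an element of $\mathcal F_1$ and a polynomial in $z,\bar z$ of bounded degree. For $F$ as in Lemma~\ref{lem:discs}, some non-zero measure on $F(M)$ annihilates both $\mathcal F_1$ and this finite-dimensional space of polynomials.
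\end{proof}

\appendix
\section{Postponed proofs}

\subsection{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

\begin{proof}
The set $\mathcal B$ is invariant under adding constants. By (B2), paths with $y_0=0$ occur in codimension at least $d^2-dm>m$, and cycles with $y_0=0$ in codimension at least $nd-(n-1)m>m$. So $\mathcal B$ has codimension greater than $m$.

For the multiplicity we use Tougeron's argument \cite{Tou}. Let $\mathcal O$ be the ring of holomorphic germs at $0\in\CC^m$, with maximal ideal $\mathfrak m$, and let $I$ be the ideal generated by the components of $F'-F'(0)$. If $\dim\mathcal O/(I+\mathfrak m^{k+1})\le k$, then $I+\mathfrak m^j=I+\mathfrak m^{j+1}$ for some $j\le k$, and Nakayama's lemma gives $\mathfrak m^j\subset I$. So this inequality is equivalent to the multiplicity $\dim\mathcal O/I$ being at most $k$. It depends only on $j^kF$, and it fails on an algebraic set $\mathcal M_k\subset\PP_k$.

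Let $\ell=(k+1)^m$. For $F\in\PP_k$, adding $(y_1^{k+1},\dots,y_m^{k+1})$ to $F'$ gives multiplicity at most $\ell$, by B\'ezout's theorem. Hence $\mathcal M_\ell$ lies in the preimage of $\mathcal M_k$ under $j^k$, but contains no irreducible component of this preimage. Its codimension is therefore strictly larger. So we can choose $D\ge d$ such that $\mathcal M_D$ has codimension greater than $m$.

By (B4), the non-tame elements of $\PP_D$ form a real algebraic set $\mathcal N$ of codimension greater than $m$. Since $\mathcal N$ is closed, tameness is an open condition on $C^\infty(M;\CC^d)$. For density, fix $F$ and $i$. Consider the set of $P\in\PP_D$ for which $F\circ\varphi_i+P$ has a non-tame jet at some point $\xi$. It is the image of $\mathcal N\times\{|\xi|<2\}$ under a smooth map, and hence a null set. Add a small $P$ outside this set, multiplied by a cutoff function that equals $1$ near the closed unit ball. Doing this for one chart after another proves density.
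\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

\begin{proof}
Let $\zeta=e^{2\pi i/5}$, and let $b$ lie in the disc on which $\sigma$ is $C^2$. By Taylor's formula, as $t\downarrow0$, the sums
\[
\frac15\sum_{j=0}^4\zeta^{-aj}\big(\sigma(b+t\zeta^jw)-\sigma(b)\big),\qquad a=1,-1,2,-2,0,
\]
agree up to $o(t^2)$, locally uniformly in $w$, with
\[
t\,\partial\sigma(b)\,w,\quad t\,\bar\partial\sigma(b)\,\bar w,\quad
\tfrac{t^2}2\,\partial^2\sigma(b)\,w^2,\quad\tfrac{t^2}2\,\bar\partial^2\sigma(b)\,\bar w^2,\quad
t^2\,\partial\bar\partial\sigma(b)\,|w|^2 .
\]
So five neurons approximate each of these monomials whose coefficient is non-zero for some $b$. By assumption, one of the second derivatives does not vanish identically.
\begin{itemize}
\item If $\partial^2\sigma\not\equiv0$, we compose $w^2$ with $w$.
\item If $\bar\partial^2\sigma\not\equiv0$, we compose $\bar w^2$ with $\bar w$.
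\item If $\partial\bar\partial\sigma\not\equiv0$, we first compute $w$ and $\bar w$, and then $w^2=\frac14\sum_{j=0}^3i^j\,|w+i^j\bar w|^2$.
\end{itemize}
In each case, a block with two hidden layers of bounded width approximates $w^2$, and hence also $uv=\frac14\big((u+v)^2-(u-v)^2\big)$.

Replace each node of the product network by such a block. Each connection gives rise to boundedly many weights, which depend continuously on the coefficients. As the blocks converge locally uniformly to the product, the whole network converges, uniformly for inputs and coefficients in bounded sets.
\end{proof}

\end{document}
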